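# Sharp Limits on the Stabilizing Effect of Virtual Inertia in Lossless DC Grids with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—Virtual inertia can reduce the capacitance that a droop-controlled converter needs to stabilize a constant power load (CPL). For one converter and one bus, the criterion of Tu, Yu, and Lukic allows at most a twofold reduction. This paper finds the corresponding small-signal limit for lossless DC grids of any size and topology, with ideal converters and first-order virtual inertia. The loads are measured by $\Gamma=\sum P_b/(C_bV_e^2)$, and the converters by the sum $k_\Sigma=\sum K_l/L_l$ of their droop-to-inductance ratios. Without inertia, the supremum of $\Gamma/k_\Sigma$ over stable grids is 1. We prove that it is exactly 3 when the converters share one filter bandwidth, and exactly 4 when the bandwidths may differ. Both values are approached by star grids of growing size with arbitrarily small voltage drop. For one converter, we find the exact limit at every bandwidth, and show that no lossless network is stable with less total capacitance than the single-bus threshold.

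## I. Introduction

Droop-controlled converters in DC grids often filter their current measurement so that their voltage changes gradually. This virtual inertia also alters the damping available against CPLs. In [1], the effect is computed exactly for one converter feeding one bus through a lossless inductor. The best filter divides the required capacitance by at most 2, and comes close to that factor only near the power transfer limit. Larger grids are treated by merging them into one bus, following [2].

Several results apply to networks directly. In [3], conditions on individual components guarantee stability for arbitrary topologies with resistive-inductive lines. In [4], passivity indices give a decentralized certificate for resistive networks. These results certify designs and do not bound what the best network can do. Bounds of that kind are known in circuit theory. In [5], Fano limits the return loss of a matching network, and [7] treats several ports. In [6], a stability limit is derived for a single tunnel diode.

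These works do not determine how much virtual inertia can contribute when the network and the bandwidths are free. We answer this question under the modeling assumptions of [1]:

| Lossless grids | Supremum of $\Gamma/k_\Sigma$ over stable grids |
|---|---|
| No virtual inertia | 1 (elementary) |
| One converter, one bus | 2 (from [1]) |
| Any network, common bandwidth | **3** |
| Any network, arbitrary bandwidths | **4** |

Some ingredients are classical. Our one-converter formula is the supremum of Fano's return-loss integral for a load with two reactive elements; we prove that it is also the exact stability limit. Counting real eigenvalues of a symmetric pencil is standard for overdamped and indefinitely damped systems [8], [9]. Imitating a resistor by many resonators is an idea from structural acoustics [10]. The sharp constant 4 requires a new construction, in which converters together stabilize more than the sum of their individual limits.

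Section II sets up the model, and Section III proves the limits and their sharpness. Sections IV and V give a design test and two examples.

## II. Multi-Bus DC System with Virtual Inertia

The grid is a connected network of buses joined by purely inductive lines. Bus $b$ has a capacitor $C_b>0$ and an ideal CPL $P_b\ge0$. Converter $l$ is an ideal voltage source $u_l$, connected to a bus through its own inductor $L_l$. With droop gain $K_l>0$, bandwidth $\omega_l>0$, and output current $i_l$, it obeys

$$\dot u_l=\omega_l(V_n-u_l)-\omega_lK_li_l. \tag{1}$$

This is the equation of a node with capacitance $C_{v,l}=1/(K_l\omega_l)$ and conductance $1/K_l$.

At an equilibrium, all nodes have the same voltage $V_e$. Define

$$G_b=\frac{P_b}{V_e^2},\qquad \Gamma=\sum_b\frac{G_b}{C_b},\qquad k_l=\frac{K_l}{L_l},\qquad k_\Sigma=\sum_lk_l .$$

Dividing every capacitor by a factor multiplies $\Gamma$ by that factor. The linearized equations are

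$$\mathbf C\dot v=-\mathbf Dv-Bi,\qquad \mathbf L\dot i=B^{T}v,$$

where $B$ is the incidence matrix, $\mathbf C=\mathrm{diag}(C_{v,l},C_b)$, $\mathbf D=\mathrm{diag}(1/K_l,-G_b)$, and $\mathbf L$ holds the inductances. For $x=(\mathbf C^{1/2}v,\mathbf L^{1/2}i)$, they become

$$\dot x=-Ax,\qquad A=\Omega-E+S. \tag{2}$$

The diagonal matrix $\Omega$ has entries $\omega_l$ at the converter nodes. The diagonal matrix $E$ has entries $G_b/C_b$ at the buses. Their other entries are zero. The matrix $S$ is real and skew-symmetric, with $(S^2)_{ll}=-\omega_lk_l$ at converter node $l$. Without inertia, the converter nodes disappear and $\Omega$ has entries $k_l$ at the converter currents.

The grid is *stable* if all eigenvalues of $A$ have positive real part. It is *weakly stable* if none has negative real part, which admits the neutral circulating currents of meshed grids. Our bounds assume only weak stability, while our constructions are stable.

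## III. Stability Analysis

### A. Single-Bus Criterion

For one converter and one bus, drop the subscripts and let $R_e=1/G>K$. By [1], the grid is stable exactly when $C>C_0$, where $C_0$ is the larger root of

$$f_0(C)=\omega^2KR_e^2C^2-\omega^2LR_eC+\omega L-R_e. \tag{3}$$

Without inertia, the condition is $\Gamma<k$. At the best bandwidth $\omega=2R_e/L$, it is

$$\Gamma<\frac{2k}{1+\sqrt{1-K/R_e}}. \tag{4}$$

The right side tends to $2k$ as $R_e\to K$. At a 5% voltage drop, it is only $1.014k$.

### B. Proposed Stability Limits

Write $[x]_+=\max(x,0)$.

**Theorem 1.** *Every weakly stable grid of Section II satisfies the following.*

1. *Without virtual inertia, $\Gamma\le k_\Sigma$.*
2. *With one converter, $\Gamma\le\beta(\omega):=\omega-[\omega^3-3\omega^2k]_+^{1/3}$.*
3. *With a common bandwidth, $\Gamma\le3k_\Sigma$.*
4. *With arbitrary bandwidths,*
$$\Gamma\le\sum_l\Big(\omega_l-[\omega_l^2-4\omega_lk_l]_+^{1/2}\Big)\le4k_\Sigma .$$

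We use the Herglotz representation. Call $f$ *positive real* if it is analytic with $\operatorname{Re}f\ge0$ for $\operatorname{Re}s>0$, and real for $s>0$. Such a function has the form

$$f(s)=cs+\int_{[0,\infty)}\frac{s\,dm(\mu)}{s^2+\mu^2}, \tag{5}$$

where $c=\lim_{s\to+\infty}f(s)/s\ge0$ and $m$ is a nonnegative measure. If $f$ is analytic on the imaginary axis, then $dm=\frac2\pi\operatorname{Re}f(j\mu)\,d\mu$. By (5), $f-cs$ is positive real, and $sf(s)$ is nondecreasing for $s>0$.

*Proof.* 1) Without inertia, $0\le\operatorname{tr}A=k_\Sigma-\Gamma$. With inertia, the same argument gives

$$0\le\operatorname{tr}A=\sum_l\omega_l-\Gamma. \tag{6}$$

2) Let $A'=A+2E$, which replaces each CPL by a resistor. Skew-symmetry of $S$ gives $\operatorname{tr}A'^2=\operatorname{tr}A^2$ and

$$\operatorname{tr}A^3=\sum_l(\omega_l^3-3\omega_l^2k_l)+\Theta,\qquad \operatorname{tr}A'^3=\operatorname{tr}A^3-2\Theta,$$

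where $\Theta=-\operatorname{tr}E^3-3\operatorname{tr}(ES^2)$. We first show that $\Theta\ge0$. For one bus, this is the tunnel-diode condition $L\le3R_e^2C$ of [6].

For $\operatorname{Re}s>0$, the matrix $X=sI+A'$ is invertible. Put $W=I-2E^{1/2}X^{-1}E^{1/2}$. Then

$$I-W^*W=4E^{1/2}X^{-*}\big((\operatorname{Re}s)I+\Omega\big)X^{-1}E^{1/2}\succeq0.$$

Hence $\det W=\det(sI+A)/\det(sI+A')$ has modulus at most 1. It is nonzero by weak stability. Therefore $f=-\log\det W$ is positive real, and at infinity

$$sf(s)=2\Gamma-\frac{2\Theta}{3s^2}+O(s^{-3}).$$

Since $sf(s)$ is nondecreasing, $\Theta\ge0$.

Let $\sigma_i\ge0$ be the real parts of the eigenvalues $\lambda_i$ of $A$. As $\operatorname{Re}\lambda_i^3\le\sigma_i^3$,

$$\sum_l(\omega_l^3-3\omega_l^2k_l)\le\sum_i\sigma_i^3. \tag{7}$$

For one converter, the right side is at most $(\sum\sigma_i)^3=(\omega-\Gamma)^3$. Together with (6), this proves part 2.

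3) Let $m$ converters share the bandwidth $\omega$. The symmetric part of $A$ is at most $\omega I$, so $\sigma_i\le\omega$. Then (7) gives $m\omega^3-3\omega^2k_\Sigma\le\omega^2(m\omega-\Gamma)$, which is part 3.

4) For real $\lambda>0$, eliminating the currents identifies the kernel of $A-\lambda I$ with that of the symmetric matrix

$$Q(\lambda)=\lambda^2\mathbf C-\lambda\mathbf D+B\mathbf L^{-1}B^T.$$

The ordered eigenvalues of $Q$ are continuous in $\lambda$ and positive for large $\lambda$. Thus, if $Q(\lambda)$ has $q(\lambda)$ negative eigenvalues, then $A$ has at least $q(\lambda)$ real eigenvalues above $\lambda$, counted with multiplicity.

The principal submatrix of $Q$ on the converter nodes is diagonal, with entries $C_{v,l}(\lambda^2-\omega_l\lambda+\omega_lk_l)$. So $q(\lambda)$ is at least the number of these entries that are negative. Entry $l$ is negative on an interval of length $[\omega_l^2-4\omega_lk_l]_+^{1/2}$. By weak stability,

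$$\operatorname{tr}A\ \ge\sum_{\lambda_i\text{ real}}\lambda_i\ \ge\int_0^\infty q(\lambda)\,d\lambda\ \ge\sum_l[\omega_l^2-4\omega_lk_l]_+^{1/2}.$$

With (6), this is the first inequality. The second follows from $[\omega^2-4\omega k]_+^{1/2}\ge\omega-4k$. ∎

The matrix $Q$ also shows that no network improves on the threshold $C_0$.

**Theorem 2.** *Consider a weakly stable grid of Section II with one converter. Let $C=\sum C_b$ and $G=\sum G_b=1/R_e$, with $0<KG<1$. Let $\lambda_*$ be the largest real root of $\chi(\lambda)=\lambda^3-a_2\lambda^2+a_1\lambda-a_0$, where*

$$a_2=\omega-\frac GC,\qquad a_1=\frac1{LC}+\omega k-\frac{\omega G}{C},\qquad a_0=\frac{\omega(1-KG)}{LC}.$$

*Then $\Gamma\le\omega-\lambda_*$ and $C\ge C_0$.*

*Proof.* By (6) and weak stability, $A$ has no real eigenvalue above $\omega-\Gamma$. Hence $Q(\lambda)\succ0$ for $\lambda>\omega-\Gamma$. Restricting its quadratic form to vectors that are constant on the buses gives

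$$\begin{bmatrix}C_v(\lambda^2-\omega\lambda+\omega k)&-1/L\\-1/L&C\lambda^2+G\lambda+1/L\end{bmatrix}\succ0.$$

The determinant is $C_vC\lambda\chi(\lambda)$, so $\lambda_*\le\omega-\Gamma$.

Since $\Gamma\ge G/C$, we have $a_2\ge\omega-\Gamma\ge0$. This gives $C\ge1/(\omega R_e)$ and

$$0\le\chi(a_2)=a_1a_2-a_0=\frac{f_0(C)}{LC^2R_e^2}.$$

As noted in [1], $f_0(1/(\omega R_e))=K-R_e<0$, so $1/(\omega R_e)$ lies between the roots of (3). Hence $C\ge C_0$. ∎

### C. Grids That Approach the Limits

A *star* is a grid in which every converter and every other bus is connected directly to one hub bus.

**Theorem 3.** *Let $\varepsilon>0$.*

1. *For every converter $(K,L,\omega)$, some stable star fed by it alone has $\Gamma>\beta(\omega)-\varepsilon$. At $\omega=3k$, this gives $\Gamma>3k-\varepsilon$.*
2. *Some stable star with unequal bandwidths has $\Gamma>(4-\varepsilon)k_\Sigma$.*

*In both cases, $V_e$ can be made arbitrarily close to $V_n$.*

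We first reduce the problem to impedance matching. The converters present to the hub the admittance

$$Y_s(s)=\sum_l\frac1{L_l}\,\frac{s+\omega_l}{s^2+\omega_ls+\omega_lk_l}. \tag{8}$$

Direct evaluation gives $\operatorname{Re}Y_s(j\nu)\ge c_1/(1+\nu^4)$ for some $c_1>0$. Call a positive real function $Y$ *admissible* if it is analytic with $\operatorname{Re}Y>0$ on the closed right half-plane. Set

$$r(\nu)=\left|\frac{Y_s(j\nu)-\overline{Y(j\nu)}}{Y_s(j\nu)+Y(j\nu)}\right|\le1,\qquad \mathcal I(Y)=\frac1\pi\int_0^\infty\log\frac1{r(\nu)}\,d\nu .$$

**Lemma.** *If $Y$ is admissible and $\Gamma_0<\mathcal I(Y)$, then some stable star with these converters has $\Gamma>\Gamma_0$, with $V_e$ arbitrarily close to $V_n$.*

*Proof. Step 1 (truncation).* Represent $Y$ by (5), with $g(\mu)=\operatorname{Re}Y(j\mu)$. Add $\delta$ to $c$. Multiply $g$ by a smooth cutoff that has values in $[0,1]$, has compact support in $(0,\infty)$, and equals 1 on $[\delta,1/\delta]$.

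As $\delta\to0$, the boundary values converge at each $\nu>0$. By Fatou's lemma, $\mathcal I>\Gamma_0$ still holds for some $\delta>0$. From now on, $Y$, $c$, $g$, and $r$ denote the modified quantities.

The function $r$ is continuous and equals 1 exactly where $g=0$. We can therefore choose a continuous, compactly supported $a\ge0$ with

$$\int_0^\infty a\,d\nu>\Gamma_0,\qquad r<e^{-\pi a}\ \text{ on }\operatorname{supp}a. \tag{9}$$

In particular, $g>0$ on $\operatorname{supp}a$.

*Step 2 (the star).* Take a large integer $N$ and $t\in[0,1]$, and put $\mu_p=p/N$. The hub has capacitance $c$ and no load. For each integer $p\ge1$ with $g(\mu_p)>0$, attach a bus through an inductance $1/w_p$, where

$$w_p=\frac{2g(\mu_p)}{\pi N},\quad \gamma_p=\frac{t\,a(\mu_p)}N,\quad C_p=\frac{w_p}{\mu_p^2+\gamma_p^2/4},\quad G_p=\gamma_pC_p.$$

These branches have total admittance

$$U(s)=\sum_p\frac{w_p(s-\gamma_p)}{(s-\gamma_p/2)^2+\mu_p^2}.$$

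We show below that, for large $N$, no $t\in[0,1]$ gives an imaginary eigenvalue. At $t=0$ the grid is passive, so it is then stable. By continuity, it is stable at $t=1$.

At $t=1$, we have $\Gamma=\sum a(\mu_p)/N\to\int a$ and $\sum G_p=O(1/N)$. The powers $P_p=G_pV_e^2$ realize this linearization at the equilibrium

$$V_e=\frac{V_n}{1+\sum G_p/\sum K_l^{-1}}\to V_n.$$

*Step 3 (no imaginary eigenvalue).* Consider a mode $e^{j\nu\,\cdot}$ with $\nu\ge0$. If its hub voltage were zero, the converters would be at rest and at most one other branch could resonate. The current balance at the hub would put that branch at rest too. So the hub voltage is nonzero. The branch equations then show that $j\nu$ is not a pole of $U$, and that

$$Y_s(j\nu)+j\nu c+U(j\nu)=0. \tag{10}$$

Suppose (10) holds along a sequence $N\to\infty$. Pass to a subsequence with $t\to t_*$ and $\nu\to\nu_*\in[0,\infty]$.

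Case 1 ($\nu_*\notin\operatorname{supp}a$): We have

$$-\operatorname{Re}U(j\nu)=\sum_p\frac{w_p\gamma_p(\mu_p^2+\gamma_p^2/4)}{|(j\nu-\gamma_p/2)^2+\mu_p^2|^2}=\frac{O(1/N)}{1+\nu^4},$$

because there are $O(N)$ nonzero terms, each $O(N^{-2})/(1+\nu^4)$. This contradicts (10) and the lower bound on $\operatorname{Re}Y_s$.

Case 2 ($\nu_*\in\operatorname{supp}a$): Write $N\nu=p_0+x$ with $p_0$ an integer and $|x|\le\frac12$, and assume $x\to x_*$. Extend $g$ and $a$ as even functions. Partial fractions give

$$U(j\nu)=\frac1\pi\sum_{q\in\mathbb Z}\frac{g(\mu_{p_0+q})\,(1+O(1/N))}{j(x-q)-t\,a(\mu_{p_0+q})/2}.$$

For $q\ne0$, the $O(1/N)$ corrections contribute $O(N^{-1}\log N)$ in total. Subtract $jg(\mu_{p_0+q})/q$ from each summand with $q\neq0$. The subtracted terms form a Riemann sum with limit

$$\frac j\pi\int_0^\infty\frac{g(\nu_*+y)-g(\nu_*-y)}{y}\,dy=j\operatorname{Im}Y(j\nu_*)-j\nu_*c.$$

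The differences are uniformly $O(q^{-2})$, so their limit can be taken term by term.

Put $\xi=jx_*-t_*a(\nu_*)/2$. If $\xi=0$, the term $q=0$ alone is unbounded, contradicting (10). Otherwise, the partial fraction series of $\coth$ turns (10) into

$$Y_s(j\nu_*)+j\operatorname{Im}Y(j\nu_*)+g(\nu_*)\coth\pi\xi=0.$$

Solving gives $e^{2\pi\xi}=(Y_s-\overline Y)/(Y_s+Y)$ at $j\nu_*$. Hence $r(\nu_*)=e^{-\pi t_*a(\nu_*)}\ge e^{-\pi a(\nu_*)}$, contradicting (9). ∎

*Proof of Theorem 3, part 1.* Let $0<\Gamma_1<\beta(\omega)$ and $\sigma=\omega-\Gamma_1>0$. Define $\delta>0$ by $3\Gamma_1\delta^2=\sigma^3-\omega^3+3\omega^2k$, and put

$$\eta(s)=\frac{s+\delta}{s^2+\delta s+\delta^2},\qquad \rho(s)=\frac{s-\sigma}{s+\sigma}\,e^{-2\Gamma_1\eta(s)}.$$

Since $\eta$ is admissible, $|\rho|<1$ on the closed right half-plane. So $H=(1+\rho)/(1-\rho)$ is admissible. At infinity,

$$-\tfrac12\log\rho=\frac\omega s+\frac{\omega^3/3-\omega^2k}{s^3}+O(s^{-4}),\qquad H=\frac s\omega+\frac ks+O(s^{-2}).$$

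Subtract $s/\omega$ from $H$, invert, and subtract $s/k$. By (5), each operation preserves admissibility. Thus

$$H=\frac s\omega+\frac K{Ls+1/Y}$$

for an admissible $Y$. Solving for $\rho$ gives

$$\rho=\frac{s-\omega}{s+\omega}\cdot\frac{1/Y(s)-1/Y_s(-s)}{1/Y(s)+1/Y_s(s)},$$

so $|\rho(j\nu)|=r(\nu)$. Applying (5) to $\eta$,

$$\mathcal I(Y)=\frac{2\Gamma_1}\pi\int_0^\infty\operatorname{Re}\eta(j\nu)\,d\nu=\Gamma_1\lim_{s\to\infty}s\eta(s)=\Gamma_1.$$

Take $\Gamma_1$ close to $\beta(\omega)$ and apply the Lemma. ∎

*Proof of Theorem 3, part 2.* We construct converters with $\sum\omega_l$ close to $4k_\Sigma$, together with an admissible $Y$ for which $\mathcal I(Y)=\sum\omega_l$. Both come from one rational function.

*Step 1 (the function).* Fix an integer $M\ge6$ with $M\equiv2\pmod4$, and let $\theta=\pi/M$. Take an integer $n\ge1$ and an even integer $N>4n$. Put $d=\cot(\pi n/N)/\cos\theta$ and

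$$T(t)=\tan\Big(N\arctan\frac td\Big)=j\,\frac{1-\psi(t)^N}{1+\psi(t)^N},\qquad \psi(t)=\frac{d+jt}{d-jt}.$$

This odd rational function vanishes at infinity and increases between its real poles. Hence

$$T(t)=\sum_{l=1-N/2}^{N/2}\frac{h_l}{t_l-t},\qquad t_l=d\tan\frac{\pi(l-\frac12)}N,\qquad h_l>0.$$

With $z=1/s$ and $\zeta=1-z$, define the real rational functions

$$\tau(\zeta)=\frac{T(\zeta e^{j\theta})-T(\zeta e^{-j\theta})}{2j},\qquad \Phi(z)=\frac{\zeta^{2M-1}\,\tau(\zeta)}{(1-\zeta^M)^3},\qquad F(s)=-z^3\Phi(z).$$

If $\tau(\zeta)=0$, then $|\psi(\zeta e^{j\theta})|=|\psi(\zeta e^{-j\theta})|$. For fixed $|t|$, the modulus $|\psi(t)|$ is strictly decreasing in $\operatorname{Im}t$. So the two arguments have equal imaginary parts, which forces $\operatorname{Re}\zeta=0$, that is, $\operatorname{Re}z=1$. Consequently,

$$F(s)\ne0\quad\text{for }\operatorname{Re}s<0. \tag{11}$$

*Step 2 (the converters).* Let $z_l=1-t_le^{j\theta}$, $x_l=\operatorname{Re}z_l$, and $D_l=(z-z_l)(z-\bar z_l)$. At $\zeta=t_le^{j\theta}$ we have $\zeta^M=-t_l^M$. The residue of $\Phi$ there, in the variable $\zeta$, is $h_lt_l^{2M-1}/\big(2j(1+t_l^M)^3\big)$. Therefore

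$$\Phi=\sum_l\frac{w_l}{D_l}+\Pi,\qquad w_l=\frac{h_lt_l^{2M}\sin\theta}{(1+t_l^M)^3}>0, \tag{12}$$

where $\Pi$ is the sum of the principal parts at the points $\zeta^M=1$. Also,

$$x_l=1-\frac{\tan(\pi(l-\frac12)/N)}{\tan(\pi n/N)} \tag{13}$$

is positive for $l\le n$ and negative for $l>n$. For each $n<l\le N/2$, take a converter with

$$L_l=\frac1{w_l},\qquad k_l=\frac1{2|x_l|},\qquad \omega_l=\frac{2|x_l|}{|z_l|^2}. \tag{14}$$

Its term in (8) equals $w_l(z-z^3/D_l)$.

Define $Y(s)=Y_s(-s)-F(-s)$. By (12),

$$Y(-s)=z\sum_{l>n}w_l+\sum_{l=1}^n\frac{w_lz^3}{D_l}+z^3\Psi,\qquad \Psi=\Pi+\sum_{l\le0}\frac{w_l}{D_l}. \tag{15}$$

The right side is finite at $z=0$. It is also finite at $z=\infty$, since $F(0)=0$. All of its poles have $\operatorname{Re}z>0$. Thus $Y$ is analytic on the closed right half-plane, including infinity.

*Step 3 (admissibility).* For imaginary $z$, the first term in (15) is imaginary. The second has real part $\sum_{l=1}^n2w_lx_l|z|^4/|D_l|^2\ge0$. We claim that

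$$\operatorname{Re}(z^3\Psi)\to M^{-3}\quad\text{uniformly for imaginary }z, \tag{16}$$

as $n\to\infty$ and $N/n\to\infty$.

In this limit, $d\to\infty$ and $N/d\to\infty$. So $T\to j$ locally uniformly in the upper half-plane, and $T\to-j$ in the lower one. Hence $\tau\to1$ near $\zeta=1$, and $\tau\to0$ locally uniformly for $\theta<|\arg\zeta|<\pi-\theta$.

We also need a bound on the imaginary $\zeta$-axis. For real $y$, we have $|T(jy)|\le1$, because $\psi(jy)^N\in[0,\infty]$. Moreover,

$$T(t)=\sum_{l\ge1}\frac{2h_lt}{t_l^2-t^2},\qquad |t_l^2+y^2e^{\pm2j\theta}|\ge(t_l^2+y^2)\cos\theta.$$

It follows that $|\tau(jy)|\le1/\cos\theta$.

Since $j^M=-1$, $\Phi$ has no pole on $\operatorname{Re}z=1$. Split $\Psi=\Psi_0+\Psi_1+\Psi_2$ according to whether the poles lie at $z=0$, in $0<\operatorname{Re}z<1$, or in $\operatorname{Re}z>1$. Write $\simeq$ for equality up to real multiples of $z$ and $z^2$ and a term that tends to zero uniformly for imaginary $z$.

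- The constant term of the polynomial $z^3\Psi_0$ is $\tau(1)/M^3$. So $z^3\Psi_0\simeq M^{-3}$.
- The poles of $\Psi_1$ are fixed, have order at most 3, and lie where $\tau\to0$. Its coefficients tend to zero, so $z^3\Psi_1\simeq0$.
- For $\operatorname{Re}z<1$, the residue theorem gives
$$z^3\Psi_2(z)=\frac1{2\pi j}\int_{1-j\infty}^{1+j\infty}\Phi(u)\Big(\frac{u^3}{u-z}-u^2-uz-z^2\Big)du.$$
On this line, $\Phi\to0$ pointwise and $|\Phi(u)|=O(|u|^{-M-1})$ uniformly in $n$ and $N$. Also $|u-z|\ge1$ for imaginary $z$. Dominated convergence gives $z^3\Psi_2\simeq0$.

Thus $z^3\Psi=M^{-3}+\alpha z+\alpha'z^2+o(1)$, with $\alpha$ and $\alpha'$ real. For fixed $n$ and $N$, $\Psi=\Phi-\sum_{l\ge1}w_l/D_l=O(z^{-2})$ at infinity, so $\alpha'=0$. This proves (16).

We can now fix $n$ so that, for all large even $N$, $\operatorname{Re}Y\ge M^{-3}/2$ on the imaginary axis. By the minimum principle, $Y$ is admissible and $Y(\infty)>0$.

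*Step 4 (the integral).* Consider

$$\rho(s)=\frac{Y(s)-Y_s(-s)}{Y(s)+Y_s(s)}\prod_{l>n}\frac{s^2-\omega_ls+\omega_lk_l}{s^2+\omega_ls+\omega_lk_l},$$

which satisfies $|\rho(j\nu)|=r(\nu)$. The first numerator is $-F(-s)$. By (11), it has no zeros for $\operatorname{Re}s>0$. Its poles there are simple and are exactly the zeros of the product. So $\rho$ has neither zeros nor poles for $\operatorname{Re}s>0$.

Since $Y_s(s)+Y_s(-s)=O(s^{-2})$, we have $\rho=1-2s^{-1}\sum\omega_l+O(s^{-2})$. Hence

$$\rho=\prod_i\frac{s+b_i}{s+b_i'},\qquad \operatorname{Re}b_i,\ \operatorname{Re}b_i'\ge0,\qquad \sum_i(b_i'-b_i)=2\sum_{l>n}\omega_l.$$

For $\operatorname{Re}b\ge0$, the symmetric integral of $\log|1+b/(j\nu)|$ over the real line is $\pi\operatorname{Re}b$. Therefore

$$\mathcal I(Y)=\sum_{l>n}\omega_l. \tag{17}$$

*Step 5 (the ratio).* Keep $n$ fixed and let $N\to\infty$. Because $\tan x/x$ is increasing, (13) gives $|x_l|\ge(l-n-\frac12)/n$ for $l>n$. It also gives $|x_l|\le2l/n$ for $n<l\le N/4$. So each $k_l\le n$, while

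$$k_\Sigma\ge\sum_{n<l\le N/4}\frac n{4l}\to\infty.$$

Any fixed number of converters is therefore negligible in $k_\Sigma$. By (14),

$$\frac{\omega_l}{k_l}=\frac{4x_l^2}{x_l^2+(1-x_l)^2\tan^2\theta}.$$

This ratio is at most 4, and it tends to $4\cos^2\theta$ as $l\to\infty$, uniformly in $N$. With (17), $\mathcal I(Y)/k_\Sigma\to4\cos^2(\pi/M)$. Choose $M$ large, then $n$, then $N$, and apply the Lemma. ∎

### D. Impact of Virtual Inertia

For one converter, $\beta(\omega)$ is the exact supremum of $\Gamma$ over stable lossless networks. It equals $\omega$ up to $\omega=3k$ and then decreases to $k$.

**Baseline:** Without inertia, no network improves on the single-bus limit $\Gamma<k$.

**Optimal Inertia:** The best bandwidth over all networks is $3K/L$, and it triples the baseline. Unlike the gain in (4), this gain does not require a large voltage drop.

**Maximum Inertia:** The limit $\beta$ is at least the baseline exactly when $\omega\ge K/L$.

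**Unequal Inertia:** Alone, converter $l$ supports at most $3k_l$ at any bandwidth. Suitably chosen converters together support almost $4k_\Sigma$. If their inertia is switched off, scaling all capacitors by less than $4-\varepsilon$ cannot restore stability, however the buses are rewired.

## IV. Proposed Design Guideline

The limits give a screening test for lossless grids that needs no line data beyond the converter inductances.

*Step 1:* Compute $V_e$, each $k_l$, and $\Gamma$, without merging buses.

*Step 2:* Check Theorem 1, and also Theorem 2 if there is one converter. If a bound fails, no choice of lines between the buses gives stability.

*Step 3:* Estimate the capacitance needed. By Cauchy–Schwarz,

$$\Gamma\sum_bC_b\ge\Big(\sum_b\sqrt{G_b}\Big)^2,\qquad\text{so}\qquad \sum_bC_b\ge\frac{\big(\sum_b\sqrt{P_b}\big)^2}{\kappa V_e^2k_\Sigma}, \tag{18}$$

where $\kappa$ is 1, 3, or 4, as in Theorem 1. If a fixed power is divided equally among several buses, this bound grows linearly with their number. No fixed margin on the merged single-bus threshold is therefore safe for all lossless grids.

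*Step 4:* If the test is passed, check the eigenvalues of (2), since the bounds are only necessary conditions.

The constants are sharp for $\Gamma$; we do not claim that (18) is sharp for total capacitance. Line resistance, excluded here as in [1], can allow a physical grid to exceed these limits.

## V. Numerical Examples

### A. Splitting a Single-Bus Design

The design example of [1] has $V_n=200$ V, $K=0.2\ \Omega$, $L=1$ mH, $\omega=125$ rad/s, $P=30$ kW, and $C=27$ mF, which includes a 30% margin. Here $G/C\approx41.69\ \mathrm s^{-1}$ and

$$\chi(\lambda)\approx\lambda^3-83.3\lambda^2+5.683\times10^4\lambda-3.587\times10^6.$$

Since $\chi(64)\approx-3\times10^4<0$, Theorem 2 requires $\Gamma<61\ \mathrm s^{-1}$.

Now divide the load between two buses, each carrying at least 6%. By (18),

$$\Gamma\ge41.69\big(\sqrt{0.06}+\sqrt{0.94}\big)^2>61.4\ \mathrm s^{-1}.$$

The grid is unstable for every lossless wiring and every allocation of the 27 mF.

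### B. Exceeding the Factor 2 with Two Buses

Use units with $K=L=1$, and take $\omega=2.5$. The converter feeds an unloaded bus with $C_1=1.23$. A line of inductance 1.1 leads to a second bus with $C_2=0.48$ and $G_2=0.999$. The characteristic polynomial is

$$0.259776s^5+0.1087812s^4+0.192993s^3+0.047193s^2+0.0121s+0.001.$$

The first column of its Routh array is approximately $0.260,\ 0.109,\ 0.080,\ 0.034,\ 0.0074,\ 0.001$. The grid is therefore stable with $\Gamma\approx2.08k$, which (4) rules out for a single bus.

## VI. Conclusion

In lossless DC grids with ideal converters and CPLs, first-order virtual inertia raises the small-signal limit on $\Gamma/k_\Sigma$ from 1 to exactly 3 with a common bandwidth, and to exactly 4 with arbitrary bandwidths. For one converter, the exact limit is $\beta(\omega)$, and the threshold of [1] bounds the total capacitance of every lossless network from below. The grids that approach these limits are large and finely tuned. They show that the constants cannot be lowered, and are not proposed as practical designs.

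## References

[1] H. Tu, H. Yu, and S. Lukic, "Impact of virtual inertia on DC grid stability with constant power loads," arXiv:2211.04242, 2022.

[2] A. P. N. Tahim, D. J. Pagano, E. Lenz, and V. Stramosk, "Modeling and stability analysis of islanded DC microgrids under droop control," *IEEE Trans. Power Electron.*, vol. 30, 2015.

[3] J. A. Belk, W. Inam, D. J. Perreault, and K. Turitsyn, "Stability and control of ad hoc DC microgrids," arXiv:1603.05289, 2016.

[4] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

[5] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, vol. 249, 1950.

[6] L. I. Smilen and D. C. Youla, "Stability criteria for tunnel diodes," *Proc. IRE*, vol. 49, 1961.

[7] D. Nie and B. M. Hochwald, "Broadband matching bounds for coupled loads," *IEEE Trans. Circuits Syst. I*, vol. 62, 2015.

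[8] R. J. Duffin, "A minimax theory for overdamped networks," *J. Rational Mech. Anal.*, vol. 4, 1955.

[9] P. Freitas, M. Grinfeld, and P. Knight, "Stability of finite-dimensional systems with indefinite damping," *Adv. Math. Sci. Appl.*, vol. 7, 1997.

[10] A. D. Pierce, V. W. Sparrow, and D. A. Russell, "Fundamental structural-acoustic idealizations for structures with fuzzy internals," *J. Vib. Acoust.*, vol. 117, 1995.
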